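# ON A FORMULA FOR THE APPROXIMATION BY RBF NEURAL NETWORKS WITH ANY NUMBER OF FIXED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniform error of approximation by radial basis function (RBF) networks with two fixed centers is known, under several hypotheses, to be a supremum of functionals generated by closed paths. We prove such a formula for any number of centers with algebraic coordinates, with cycles in place of closed paths and with no assumption on the continuous function being approximated. It holds exactly on balls in general position and on other regular sets, and in a limit form on every compact set. For arbitrary real centers and connected sets it holds once a polynomial of fixed degree is added to the network. Without that polynomial it can fail for seven centers.

*2010 Mathematics Subject Classification.* 41A30, 41A63, 92B20.

*Key words and phrases.* radial basis function, cycle, closed path, approximation error.

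## 1. Introduction

RBF neural networks, introduced by Broomhead and Lowe [7], approximate a multivariate function by combining functions of the distances to certain points. These points, the centers, are often chosen in advance, for instance on a grid. One then wants to know what accuracy can be reached by varying the remaining parameters.

Let $d,k\ge2$, let $c_1,\dots,c_k\in\mathbb R^d$ be distinct centers, and let $g:\mathbb R\to\mathbb R$ be a continuous nonpolynomial activation function. We consider the networks

$$\mathcal G=\operatorname{span}\Big\{g\Big(\frac{|x-c_i|}{\sigma}-\theta\Big):\ 1\le i\le k,\ \sigma\ne0,\ \theta\in\mathbb R\Big\}.$$

As is common for radial basis functions, we also allow a polynomial term. Throughout, $\Pi$ is either $\{0\}$ or the space $\Pi_n$ of polynomials of degree at most $n$. For a compact set $Q\subset\mathbb R^d$ and $f\in C(Q)$, the approximation error is

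$$E_\Pi(f,Q)=\inf_{u\in\mathcal G+\Pi}\ \max_{x\in Q}|f(x)-u(x)|.$$

The subscript is omitted when $\Pi=\{0\}$.

For $k=2$, Asgarova and Maharov [4, Theorem 2.1] proved that

$$E(f,Q)=\sup_{p\subset Q}|G_p(f)|, \tag{1.1}$$

where $G_p(f)$ is the alternating mean of $f$ along a closed path $p$. They assume that $f$ has a best approximation by sums of two radial functions, that the spherical sections of $Q$ vary continuously, and that long paths can be closed by adding boundedly many points.

Our aim is to remove the restriction to two centers. Theorem 2.1 gives, in particular, formula (1.1) for any finite set of rational or algebraic centers, every continuous $f$, and every ball whose center lies on no line through two of the $c_i$. It also gives a formula on an arbitrary compact set, and a version for arbitrary real centers. Proposition 2.1 shows that the arithmetic hypothesis cannot simply be deleted. Proposition 2.2 shows that for two centers the first two assumptions of [4] are unnecessary.

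## 2. Formula for the approximation error

Put $\rho_i(x)=|x-c_i|^2$. For a signed measure $\nu$ we write $\nu(f)=\int f\,d\nu$, $\|\nu\|$ for its total variation, and $\rho_{i*}\nu$ for its image under $\rho_i$.

**Definition 2.1** (see [12]). *A cycle is a nonzero finitely supported measure $p=\sum_j\lambda_j\delta_{x_j}$ such that $\rho_{i*}p=0$ for $i=1,\dots,k$. That is, the weights sum to zero on each sphere about each center.*

For two centers, a *path* is a sequence of points in which consecutive points are distinct and share, alternately, their value of $\rho_1$ and their value of $\rho_2$. A path $(x_1,\dots,x_{2n})$ is *closed* if $(x_1,\dots,x_{2n},x_1)$ is also a path. If points are regarded as edges of a bipartite multigraph whose vertices are the spheres, then cycles are circulations. Each cycle is therefore a sum, without cancellation, of multiples of closed paths with alternating signs. So for $k=2$ cycles and closed paths give the same supremum in (1.1).

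Error formulas of this type go back to Diliberto and Straus [8], who treated sums $\varphi(x)+\psi(y)$ on a rectangle. Marshall and O'Farrell [14] related paths to the annihilating measures of a sum of two algebras. Two centers are treated in [3, 4], and two fixed weights in [11]. For more summands there is Golomb's formula [9], proved in [10]. It concerns functions of the separate coordinates on a product set, a structure that more than $d$ distance functions do not have on a body in $\mathbb R^d$. Ismayilova and Ismayilov [12] showed that cycles obstruct density for $k$ centers. We know of no earlier error formula for a general number of centers.

Let

$$\mathcal D=\Big\{\sum_{i=1}^k h_i\circ\rho_i:\ h_i\in C(\mathbb R)\Big\}.$$

By [13], the functions $g(wt-\theta)$ span a dense subspace of $C[a,b]$ for every interval, and by continuity those with $w\neq0$ suffice. Hence, as in [4], $\mathcal G$ and $\mathcal D$ have the same closure in $C(Q)$.

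For a cycle $p$ and a set $X\subset\mathbb R^d$, put

$$G_p(f)=\frac{p(f)}{\|p\|},\qquad S_\Pi(f,X)=\sup\{|G_p(f)|:\ p\text{ is a cycle in }X,\ p|_\Pi=0\},$$

with $\sup\emptyset=0$. Cycles annihilate $\mathcal D$, so

$$S_\Pi(f,Q)\le E_\Pi(f,Q). \tag{2.1}$$

**Lemma 2.1.** *If $f$ is bounded on $X$, there are $q\in\Pi$ and functions $h_i:\mathbb R\to\mathbb R$ such that $|f-q-\sum_ih_i\circ\rho_i|\le S_\Pi(f,X)$ on $X$.*

*Proof.* On the finitely supported measures on $X$, consider the linear map $\nu\mapsto(\rho_{1*}\nu,\dots,\rho_{k*}\nu,\nu|_\Pi)$. On its kernel, the functional $\nu\mapsto\nu(f)$ has norm $S_\Pi(f,X)$. A Hahn–Banach extension is given by a function $f_0$ with $|f_0|\le S_\Pi(f,X)$. The functional given by $f-f_0$ vanishes on the kernel, so it factors algebraically through the map. This says that $f-f_0=q+\sum h_i\circ\rho_i$. ∎

These $h_i$ may be nonmeasurable and unbounded on every interval. The main task is to replace them by continuous functions with an arbitrarily small increase of the error. (For exact representation by ridge functions, the corresponding problem is studied in [1, 2].) We do this with a specially constructed smoothing kernel, in two settings at once.

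**(I)** The coordinates of the centers lie in a field $K\subset\mathbb R$ of finite degree over $\mathbb Q$. We put $A=K\otimes_{\mathbb Q}\mathbb R$ and let $\pi:A\to\mathbb R$ be the multiplication map.

**(II)** The centers are arbitrary, $K=A=\mathbb R$, and $\pi$ is the identity.

In both settings $V=A^d$ is a finite-dimensional real vector space. We regard $K^d$ both as a dense subgroup of $V$ and as a subgroup of $\mathbb R^d$; the map $\pi:V\to\mathbb R^d$ identifies the two copies. Choose a Euclidean norm on $A$ with $|\pi a|\le|a|$, the usual one in (II), and give $V$ the Euclidean product norm. Rational orthogonal matrices then act isometrically on $V$. Let $B_r\subset V$ be the open ball of radius $r$ about $0$.

Let $\mathfrak s$ be the space of skew-symmetric $d\times d$ matrices over $A$, and $\mathfrak s_K$ the dense subset of those over $K$. Write $C(T)=(I+T)(I-T)^{-1}$ for the Cayley transform. For $\mathbf T=(T_1,\dots,T_k)\in\mathfrak s^k$ near $0$, define

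$$D_{\mathbf T}=\det\big[\delta_{C(T_j)c_i-c_i}\big]_{j,i=1}^k,$$

where products are convolutions. This is a finitely supported measure on $V$ of total mass zero. Its support shrinks to the origin as $\mathbf T\to0$.

**Lemma 2.2.** *There is an integer $N\ge1$, depending only on the centers and $K$, with the following property. If $\psi$ is smooth near $x\in V$ and $(D_{\mathbf T}*\psi)(y)=0$ for all $(y,\mathbf T)$ near $(x,0)$, then $\partial^\alpha\psi(x)=0$ for all $|\alpha|=N$.*

*Proof.* The Taylor coefficients of $D_{\mathbf T}*\psi$ at $\mathbf T=0$ have the form $P_\beta(\partial)\psi$, with polynomials $P_\beta$ independent of $\psi$. We show that the $P_\beta$ have no common complex zero other than $0$. By the Nullstellensatz, their ideal then contains all monomials of some degree $N$, which proves the lemma.

Suppose that a nonzero real-linear map $\xi:V\to\mathbb C$ is a common zero. Taking $\psi=e^\xi$ and using analyticity, we get $\det[e^{-\xi(C(T_j)c_i)}]=0$ near $\mathbf T=0$. Thus the $k$ functions $T\mapsto e^{-\xi(C(T)c_i)}$ are linearly dependent near $0$.

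Let $v=c_i-c_j$ with $i\neq j$. For $w\in K^d$ orthogonal to $v$, the matrix $T=(wv^{\top}-vw^{\top})/(v\cdot v)$ satisfies

$$Tv=w,\qquad T^2v=-\frac{w\cdot w}{v\cdot v}\,v.$$

Since $d\ge2$ and the squares span $K$ over $\mathbb Q$, these vectors span $K^d$ over $\mathbb Q$. Hence the polynomial $|\xi(Tv)|^2+|\xi(T^2v)|^2$ is not identically zero on $\mathfrak s$. Choose $T$ at which it is nonzero for all pairs $i\ne j$. As $C(tT)=I+2tT+2t^2T^2+\cdots$, the rational functions $r_i(t)=-\xi(C(tT)c_i)$ have nonconstant pairwise differences.

The functions $e^{r_i}$ are then linearly independent over $\mathbb C(t)$. Indeed, divide a shortest relation by one of its terms and differentiate. The resulting shorter relation is trivial, so some $e^{r_i-r_j}$ with $i\ne j$ is rational. This is impossible, because it has an essential singularity on the Riemann sphere. The independence contradicts the dependence found above. ∎

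Let $J_r$ be the linear span of the functions $D_{\mathbf T}*\varphi$, where $\mathbf T\in\mathfrak s_K^k$, $|\mathbf T|<r$, $\operatorname{supp}D_{\mathbf T}\subset B_r$ and $\varphi\in C_c^\infty(B_r)$. This space is closed under differentiation, and its elements have integral zero.

The next lemma is in the spirit of local deconvolution for the Pompeiu problem [5]. Its proof uses the determinant argument behind Nakayama's lemma.

**Lemma 2.3.** *For every $r>0$ there is $\eta\in C_c^\infty(B_{2r})$ such that $\int\eta=1$, $\int|\eta|<1+r$, and $\partial^\alpha\eta\in J_r$ for all $|\alpha|=N$.*

*Proof.* We first note the following fact.

(∗) A locally integrable function $\psi$ orthogonal to $J_s$ agrees almost everywhere on $B_s$ with a polynomial of degree less than $N$.

Indeed, $D_{\mathbf T}*\psi(-\,\cdot)=0$ on $B_s$ for all small $\mathbf T\in\mathfrak s_K^k$. After mollification this holds on a slightly smaller ball for all small $\mathbf T\in\mathfrak s^k$, by density. Lemma 2.2 now gives (∗).

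Let $\ell$ be the number of multi-indices of order $N$, and put $s=r/(2\ell+1)$. By (∗), for $|\alpha|=N$ the distribution $\partial^\alpha\delta_0$ annihilates every polynomial orthogonal to $J_s$. By linear algebra, some $u_\alpha\in J_s$ has the same moments of order at most $N$ as $\partial^\alpha\delta_0$. Taylor's formula with integral remainder gives measures $m_{\alpha\gamma}$, compactly supported in $B_{2s}$, with

$$u_\alpha=\partial^\alpha\delta_0+\sum_{|\gamma|=N+1}\partial^\gamma m_{\alpha\gamma}=\sum_{|\beta|=N}w_{\alpha\beta}*\partial^\beta\delta_0 .$$

Here the $w_{\alpha\beta}$ are distributions supported in $B_{2s}$, and their total masses form the identity matrix. So the convolution determinant $w=\det[w_{\alpha\beta}]$ has total mass $1$.

Take $\phi\in C_c^\infty(B_s)$ with $\phi\ge0$ and $\int\phi=1$, and put $\eta_0=w*\phi\in C_c^\infty(B_r)$. Multiplying the displayed system by the adjugate matrix and convolving with $\phi$, we obtain $\partial^\beta\eta_0\in J_r$ for all $|\beta|=N$.

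Since $\int\eta_0=1$, there is a polynomial $P$ such that $\eta_1=P(\partial)\eta_0$ has the same moments of order less than $N$ as $\phi$. (Use a Taylor polynomial of the quotient of the Laplace transforms.) By (∗) and the Hahn–Banach theorem, $\phi-\eta_1$ lies in the $L^1$ closure of $J_r$. Choose $u\in J_r$ with $\|\phi-\eta_1-u\|_1<r$. Then $\eta=\eta_1+u$ has the required properties. ∎

Write $Q_\varepsilon=\{x\in\mathbb R^d:\operatorname{dist}(x,Q)<\varepsilon\}$. For arbitrary functions $h_i$, put $H_i(y)=h_i(|y|^2)$ and $H(x)=\sum_iH_i(x-c_i)$ on $\mathbb R^d$. For every orthogonal matrix $R$,

$$F_R(x):=H(R^{-1}x)=\sum_{i=1}^kH_i(x-Rc_i). \tag{2.2}$$

**Lemma 2.4.** *Let $H$ be bounded on $K^d\cap Q_{3\varepsilon}$, and let $r>0$. There is $\eta\in C_c^\infty(B_r)$, with $\int\eta=1$ and $\int|\eta|<1+r$, such that for each $R\in O(d)$ and $|\alpha|=N$ one has a finite representation*

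$$\partial^\alpha\eta=\sum_s\nu_s*\varphi_s . \tag{2.3}$$

*Here $\varphi_s\in C_c^\infty(B_r)$, the measures $\nu_s$ have finite support in $K^d\cap B_r$, and $\nu_s*H_i$ is bounded on $K^d\cap R(Q_\varepsilon-c_i)$ for all $s,i$. Finitely many representations serve for all $R$.*

*Proof.* Let $\mathbf T\in\mathfrak s_K^k$ be small and $R_j=C(T_j)$. By (2.2),

$$F_{R_j}=\sum_i\delta_{R_jc_i-c_i}*H_i(\cdot-c_i),\qquad j=1,\dots,k.$$

By Cramer's rule, for $x\in K^d\cap Q_{2\varepsilon}$ the number $(D_{\mathbf T}*H_i)(x-c_i)$ is a signed sum of $k!$ values of $H$ at points of $K^d\cap Q_{3\varepsilon}$. So $D_{\mathbf T}*H_i$ is bounded on $K^d\cap(Q_{2\varepsilon}-c_i)$. Since $H_i$ is radial, $(O_*D_{\mathbf T})*H_i$ is bounded on $K^d\cap O(Q_{2\varepsilon}-c_i)$ for each rational orthogonal matrix $O$.

Such matrices are dense in $O(d)$. Choose $O_1,\dots,O_m$ among them so that for each $R\in O(d)$ there is an $l$ with $R(Q_\varepsilon-c_i)\subset O_l(Q_{2\varepsilon}-c_i)$ for all $i$. Let $\zeta$ be a kernel from Lemma 2.3 with a sufficiently small parameter, and put

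$$\eta=(\zeta\circ O_1^{-1})*\cdots*(\zeta\circ O_m^{-1}).$$

Placing all $N$ derivatives on the $l$-th factor gives (2.3). ∎

Smoothing uses a neighborhood of the set on which we approximate. To use cycles in $Q$ itself, we need a condition at the boundary.

**Definition 2.2.** *A compact set $Q$ is regular if its interior $\Omega$ is connected and dense in $Q$, and the following conditions hold.*

*(R1) Each $\rho_i$ attains its minimum and its maximum on $Q$ at single points, and these $2k$ points are distinct. We denote their set by $Z$.*

*(R2) For each $x\in Q\setminus Z$ there are polynomial curves $\gamma_\pm$ with $\gamma_\pm(0)=x$ such that, for small $s>0$, $\gamma_\pm(s)\in\Omega$ and*

$$\big(\rho_i(\gamma_+(s))-\rho_i(x)\big)\big(\rho_i(\gamma_-(s))-\rho_i(x)\big)<0,\qquad i=1,\dots,k.$$

At interior points, (R2) holds with $\gamma_\pm(s)=x\pm sv$ for generic $v$. It also holds where the boundary is $C^1$ and no $x-c_i$ is normal to it: take a generic tangent vector $v$ and tilt both $v$ and $-v$ slightly inward.

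Let $\mathcal L$ be the union of the lines through two centers. *Every ball whose center is not on $\mathcal L$ is regular.* To check this, normalize it to be the unit ball. Condition (R1) is clear. The only points of $Q\setminus Z$ not yet covered are the unit vectors $z$ with $c_i=az$ for some $i$ and $0<a<1$. At such a point take a generic unit vector $v\perp z$ and

$$\gamma_\pm(s)=z\pm sv-\lambda_\pm s^2z,\qquad \tfrac12<\lambda_+<\tfrac1{2(1-a)}<\lambda_-.$$

Both curves enter the ball. The increments of $\rho_i$ are $(1-2\lambda_\pm(1-a))s^2+O(s^4)$, and the increments of each other $\rho_j$ have opposite nonzero linear terms.

**Lemma 2.5.** *If $Q$ is regular, then $E_\Pi(f,Q)$ equals $E':=\sup\{E_\Pi(f,X):X\subset\Omega\text{ compact}\}$.*

*Proof.* Only $E_\Pi(f,Q)\le E'$ needs proof. Let $\rho_i(Q)=[a_i,b_i]$. Let $\mathcal M$ be the space of measures $\nu$ with compact support in $\Omega\setminus Z$ for which all $\rho_{i*}\nu$ are absolutely continuous. Put

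$$P_0\nu=(\rho_{i*}\nu)_i\in\prod_iL^1(a_i,b_i),\qquad P\nu=(P_0\nu,\nu|_\Pi).$$

We first prove, by a closed range argument (compare [6] for ridge functions), that

$$|\nu(f)|\le E'\|\nu\|+C\|P\nu\|,\qquad\nu\in\mathcal M. \tag{2.4}$$

Here and in the rest of this proof, $C$ denotes constants independent of $\nu$.

There are compact intervals $I_j\subset(a_j,b_j)$ such that each sphere $\rho_i=t$, $a_i<t<b_i$, meets the open set

$$\Omega_i=\{x\in\Omega\setminus\mathcal L:\ \rho_j(x)\in\operatorname{int}I_j\text{ for all }j\ne i\}.$$

Indeed, each such sphere meets $\Omega$, by connectedness. As $I_j$ grows, the set $X_j=\{x\in Q:\rho_j(x)\notin\operatorname{int}I_j\}$ shrinks to the two extreme points of $\rho_j$. For each of these points $z$ and each $i\ne j$, (R1) gives $a_i<\rho_i(z)<b_i$. So we can fix an open ball, with closure in $\Omega\setminus Z$, centered on the sphere $\rho_i=\rho_i(z)$. For large intervals, all the sets $X_j$ miss all these balls, and $\rho_i(X_j)$ is covered by the $\rho_i$-images of the balls whenever $j\neq i$. Hence every sphere in question meets the open set $\Omega\setminus\bigcup_{j\ne i}X_j$. It meets $\mathcal L$ in finitely many points only, so it meets $\Omega_i$.

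Choose smooth functions $\chi_i\ge0$ on $\Omega_i$ such that $\rho_{i*}(\chi_i\,dx)$ is Lebesgue measure on $(a_i,b_i)$, and the part of $\operatorname{supp}\chi_i$ over any compact subinterval is compact in $\Omega_i$. To obtain them, add bump functions whose images form a locally finite cover of $(a_i,b_i)$, and divide by the density of the image measure.

For a tuple $\psi=(\psi_i)$ of integrable functions with compact supports in $(a_i,b_i)$, put

$$\Gamma\psi=\sum_i(\psi_i\circ\rho_i)\chi_i\,dx\in\mathcal M.$$

Then $\|\Gamma\psi\|\le\sum\|\psi_i\|_1$ and $P_0\Gamma\psi=\psi+L\psi$, where $L\psi\in Y:=\prod_jL^1(I_j)$. For $i\ne j$ the map $(\rho_i,\rho_j)$ is a submersion off $\mathcal L$. Thus $L$ acts on $Y$ by integral operators with continuous kernels, and is compact there.

Let $\mathcal M_Y=\{\nu\in\mathcal M:P_0\nu\in Y\}$, so that $\Gamma Y\subset\mathcal M_Y$. Since $I+L$ is Fredholm, $P\Gamma Y$ has finite codimension in $Y\times\Pi^*$. Hence $P\mathcal M_Y=P(\Gamma Y+\mathcal M_1)$ for some finite-dimensional $\mathcal M_1\subset\mathcal M_Y$. This space is the range of a bounded operator on $Y\oplus\mathcal M_1$ and has finite codimension, so it is closed.

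For $\nu\in\mathcal M$, the measure $\nu_1=\nu-\Gamma P_0\nu$ belongs to $\mathcal M_Y$, and $\|P\nu_1\|\le C\|P\nu\|$. The open mapping theorem gives $\nu_2\in\mathcal M_Y$ with $P\nu_2=P\nu_1$ and $\|\nu_2\|\le C\|P\nu\|$. The measure $\nu_1-\nu_2$ annihilates $\mathcal D+\Pi$, has compact support in $\Omega$, and is within $C\|P\nu\|$ of $\nu$. This proves (2.4).

By Hahn–Banach, a functional dominated by a sum of two seminorms is a sum of two functionals dominated by them separately. So there are $q\in\Pi$ and bounded Borel functions $h_i$ on $\mathbb R$ with

$$\Big|\nu\Big(f-q-\sum_ih_i\circ\rho_i\Big)\Big|\le E'\|\nu\|,\qquad\nu\in\mathcal M. \tag{2.5}$$

Let $\kappa_n$ be the distribution of $s=\exp(-e^\tau)$ when $\tau$ is uniform on $[n,2n]$. Suppose that $b(s)$ is a polynomial with lowest term $as^m$, where $a>0$ and $m\ge1$. In the variable $\tau$ it becomes a map $\tau\mapsto\tau+\log m+o(1)$ whose derivative tends to $1$. Therefore $\|b_*\kappa_n-\kappa_n\|\to0$.

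The functions

$$h_{i,n}(t)=\frac12\int\big(h_i(t+s)+h_i(t-s)\big)\,d\kappa_n(s)$$

are continuous and uniformly bounded. Fix $x\in Q\setminus Z$. For large $n$, the probability measure $\nu_n=\frac12(\gamma_{+*}\kappa_n+\gamma_{-*}\kappa_n)$ belongs to $\mathcal M$. By (R2) and the preceding paragraph, $\nu_n(h_i\circ\rho_i)-h_{i,n}(\rho_i(x))\to0$. Also $\nu_n(f-q)\to f(x)-q(x)$. Thus (2.5) gives

$$\limsup_{n\to\infty}\Big|f(x)-q(x)-\sum_ih_{i,n}(\rho_i(x))\Big|\le E'.$$

Finally, let $\mu$ be a measure on $Q$ annihilating $\mathcal D+\Pi$. Each point of $Z$ is a whole level set of some $\rho_i$ in $Q$, so $|\mu|(Z)=0$. Fatou's lemma for uniformly bounded functions now gives $|\mu(f)|\le E'\|\mu\|$. The lemma follows by duality. ∎

We can now prove the main result. A function $f\in C(Q)$ is understood to be extended continuously to $\mathbb R^d$ in any way.

**Theorem 2.1.** *Let $Q\subset\mathbb R^d$ be compact, and suppose that one of the following conditions holds.*

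*1) The centers $c_1,\dots,c_k$ have algebraic coordinates, and $\Pi$ is $\{0\}$ or any $\Pi_n$.*

*2) The centers are arbitrary, $Q$ is connected, and $\Pi=\Pi_n$ with $n\ge2N$. Here $N$ is the integer of Lemma 2.2 in setting (II), which depends only on the centers.*

*Then, for every continuous nonpolynomial activation function and every $f\in C(Q)$,*

$$E_\Pi(f,Q)=\lim_{\varepsilon\to0}\ \sup_{p\subset Q_\varepsilon}|G_p(f)|. \tag{2.6}$$

*If $Q$ is regular, then*

$$E_\Pi(f,Q)=\sup_{p\subset Q}|G_p(f)|. \tag{2.7}$$

*The suprema are over cycles annihilating $\Pi$, hence over all cycles when $\Pi=\{0\}$. Under condition 1) it suffices to use cycles in $K^d$, where $K$ is the field generated by the coordinates of the centers.*

*Proof.* We use setting (I) under condition 1) and setting (II) under condition 2). It is enough to prove that, for every $\varepsilon>0$,

$$E_\Pi(f,Q)\le S:=S_\Pi(f,K^d\cap Q_{3\varepsilon}). \tag{2.8}$$

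Indeed, for each $u\in\mathcal G+\Pi$ we have $S_\Pi(f,Q_\varepsilon)\le\sup_{Q_\varepsilon}|f-u|$, which tends to $\max_Q|f-u|$. So (2.8) implies (2.6). If $Q$ is regular, apply (2.8) to the connected compact subsets of $\Omega$, with $\varepsilon$ small. Every compact subset of $\Omega$ lies in one of these, so Lemma 2.5 and (2.1) give (2.7).

By Lemma 2.1, after subtracting an element of $\Pi$ from $f$, we have $|f-H|\le S$ on $K^d\cap Q_{3\varepsilon}$, with $H$ as in (2.2). Let $0<r<\varepsilon/10$, and take $\eta$ from Lemma 2.4. Let $\omega$ be the modulus of continuity of $f$ on $Q_{3\varepsilon}$, and put

$$S'=(1+r)^2\big(S+\omega(2r)\big),\qquad Y_i=\bigcup_{R\in O(d)}R(Q_r-c_i).$$

Each $Y_i$ has finitely many components, and each component is a ball or a spherical shell. We prove that $E_\Pi(f,Q)\le S'$. Letting $r\to0$ then gives (2.8).

**Case 1.** Suppose that condition 1) holds. Let $\Lambda$ be the integer span of a $\mathbb Q$-basis of $K^d$. The groups $\Lambda_n=\Lambda/n!$ are increasing lattices in $V$, with union $K^d$. Let $v_n$ be their covolumes. The locally finite sums

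$$U_{i,n}(x)=v_n\sum_{a\in\Lambda_n}\eta(x-a)H_i(a)$$

are smooth functions on $V$.

Fix an orthogonal matrix $R$ over $K$ and a point $x\in\pi^{-1}(Q)$. For large $n$ all $Rc_i$ lie in $\Lambda_n$, and (2.2) gives

$$\sum_iU_{i,n}(R(x-c_i))=v_n\sum_{a\in\Lambda_n}\eta(Rx-a)H(R^{-1}a).$$

Whenever $\eta(Rx-a)\neq0$, the point $R^{-1}a$ is within $r$ of $\pi x$ in $\mathbb R^d$. The Riemann sums of $\eta$ and $|\eta|$ converge to their integrals. Therefore

$$\limsup_{n\to\infty}\Big|f(\pi x)-\sum_iU_{i,n}(R(x-c_i))\Big|\le S'. \tag{2.9}$$

For large $n$, $\Lambda_n$ contains the supports of all the measures in the finitely many representations (2.3). Then, for $|\alpha|=N$,

$$\partial^\alpha U_{i,n}(x)=\sum_sv_n\sum_{a\in\Lambda_n}\varphi_s(x-a)(\nu_s*H_i)(a).$$

By Lemma 2.4, these derivatives are bounded on $W_i=\pi^{-1}(Y_i)$, uniformly in $n$.

On each of the finitely many components of $W_i$, let $P_{i,n}$ be the Taylor polynomial of $U_{i,n}$ of degree $N-1$ at a fixed point. By the Arzelà–Ascoli theorem, along a subsequence each $U_{i,n}-P_{i,n}$ converges locally uniformly on $W_i$.

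The tuples $(P_{i,n})_i$ lie in a fixed finite-dimensional space. By (2.9), their images

$$(R,x)\mapsto\sum_iP_{i,n}(R(x-c_i))$$

are pointwise bounded on the set of pairs $(R,x)$ considered above. A pointwise bounded sequence in a finite-dimensional space of functions has a convergent subsequence, and here the limit is the image of some tuple $(P_i)_i$. Adding $P_i$ to the limit of $U_{i,n}-P_{i,n}$, we obtain continuous functions $U_i$ on $W_i$ with

$$\Big|f(\pi x)-\sum_iU_i(R(x-c_i))\Big|\le S' \tag{2.10}$$

for all orthogonal $R$ over $K$ and all $x\in\pi^{-1}(Q)$.

The algebra $A$ is a product of fields, and $\pi$ is the projection onto one factor. Let $e$ be the unit of that factor, so that $\pi e=1$ and $ea=(\pi a)e$ for $a\in A$. Put $c_i'=(1-e)c_i$, where $c_i$ is regarded as an element of $K^d\subset V$.

Let $T$ be a real skew-symmetric matrix. Approximating $eT$ by elements of $\mathfrak s_K$, we extend (2.10) by continuity to

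$$R=C(eT)=eC(T)+(1-e)I.$$

For $x=ez$ with $z\in Q$, we have $R(x-c_i)=eC(T)(z-c_i)-c_i'$. The matrices $C(T)$ are dense in $SO(d)$, so

$$\Big|f(z)-\sum_iU_i\big(eO(z-c_i)-c_i'\big)\Big|\le S',\qquad z\in Q,\ O\in SO(d).$$

Integrate over $O$ with respect to Haar measure. Since $d\ge2$, the $i$-th summand becomes a continuous function of $|z-c_i|$. Hence $E_\Pi(f,Q)\le S'$.

**Case 2.** Suppose that condition 2) holds. Now $V=\mathbb R^d$, and $Q_r$ and the $Y_i$ are connected. Lebesgue measure has a nonnegative, finitely additive, translation invariant extension $m$ to all subsets of $\mathbb R^d$ (Banach; see [15, Chapter 10]). For a test function $\varphi$, write

$$(\varphi\star F)(x)=\int\varphi(x-y)F(y)\,dm(y)$$

wherever $F$ is bounded near $x-\operatorname{supp}\varphi$. This function is smooth, and derivatives fall on $\varphi$. By translation invariance, $(\nu*\varphi)\star F=\varphi\star(\nu*F)$ for finitely supported $\nu$, provided that $F$ is bounded on the sets involved.

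Let $y\in Y_i$ and $|\alpha|,|\beta|\ge N$. Lemma 2.4 and differentiation give representations

$$\partial^\alpha\eta=\sum_s\nu_s*\varphi_s,\qquad\partial^\beta\eta=\sum_t\nu_t'*\varphi_t',$$

with all supports in $B_r$, such that $\nu_s*H_i$ and $\nu_t'*H_i$ are bounded within distance $4r$ of $y$. Near $y$, define

$$[\alpha,\beta]_i=\sum_t(\partial^\alpha\eta*\varphi_t')\star(\nu_t'*H_i)=\sum_s(\partial^\beta\eta*\varphi_s)\star(\nu_s*H_i).$$

The two sums agree, because both equal $\sum_{s,t}(\varphi_s*\varphi_t')\star(\nu_s*\nu_t'*H_i)$. Each sum involves only one of the representations, so their common value depends on neither. Thus $[\alpha,\beta]_i$ is a well defined smooth function on $Y_i$. With $e_l$ the $l$-th unit multi-index,

$$\partial_l[\alpha,\beta]_i=[\alpha+e_l,\beta]_i=[\alpha,\beta+e_l]_i .$$

Put $M=2N+1$. Moving one derivative at a time shows that $[\alpha,\beta]_i$ depends only on $\alpha+\beta$ when $|\alpha+\beta|\ge M$. The functions with $|\alpha+\beta|=M$ are therefore the components of a symmetric tensor field $\Theta_i$ whose derivative is also symmetric. By repeated use of the Poincaré lemma, any such field is locally the tensor $\nabla^MU$ of $M$-th derivatives of a function $U$.

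For $R\in O(d)$ and $x\in Q_r$, put $u_R(x)=((\eta*\eta)\star F_R)(Rx)$. Then $|f-u_R|\le S'$ on $Q$. The representation (2.3) belonging to $R$ serves for all $i$ simultaneously, so (2.2) gives

$$\nabla^Mu_R(x)=\sum_i(R^*\Theta_i)(x-c_i), \tag{2.11}$$

where $R^*$ denotes the pullback of a tensor field.

Let $\overline\Theta_i=\int_{O(d)}R^*\Theta_i\,dR$. We claim that $\overline\Theta_i=\nabla^MU_i$ for a smooth radial function $U_i$ on $Y_i$. It suffices to find any primitive, since it can then be averaged over $O(d)$. One exists if $Y_i$ is simply connected.

Otherwise $d=2$ and $Y_i$ is an annulus. Take a primitive $U(\varrho,\vartheta)$ on its universal cover, in polar coordinates. By reflection invariance of $\overline\Theta_i$, we may take $U$ even in $\vartheta$. By rotation invariance, each difference $U(\varrho,\vartheta+t)-U(\varrho,\vartheta)$ is a polynomial of degree less than $M$ in the Cartesian coordinates. Hence so is $\partial_\vartheta U$. This derivative is thus $2\pi$-periodic and odd in $\vartheta$, so $U$ is periodic. The claim follows.

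Subtract from $u_R$ its Taylor polynomial of degree $2N$ at a fixed point of $Q$, and call the result $\tilde u_R$. By (2.11) and the connectedness of $Q_r$, $\tilde u_R$ depends continuously on $R$ in $C^M(Q_r)$. Put $u=\int_{O(d)}\tilde u_R\,dR$.

Each $f-\tilde u_R$ is within $S'$ of $\Pi_{2N}$ in $C(Q)$. By convexity, so is $f-u$. By (2.11), all $M$-th derivatives of $u-\sum_iU_i(\cdot-c_i)$ vanish on $Q_r$, so this difference belongs to $\Pi_{2N}$. Hence $E_\Pi(f,Q)\le S'$, which completes the proof. ∎

Convex bodies need not be regular, but the exact formula holds for almost all their dilates.

**Corollary 2.1.** *Let the centers and $\Pi$ be as in Theorem 2.1. Let $Q$ be any convex body, $o$ an interior point of $Q$, and $Q^t=o+t(Q-o)$. For all $t>0$ outside a countable set, (2.7) holds on $Q^t$ for every $f\in C(Q^t)$.*

*Proof.* For each polynomial $f$ with rational coefficients, $E_\Pi(f,Q^t)$ is nondecreasing in $t$. Exclude the countably many discontinuities of all these functions. For $s<t$, (2.8) gives $E_\Pi(f,Q^s)\le S_\Pi(f,Q^t)$. Letting $s\uparrow t$ proves (2.7) for these polynomials. They are dense in $C(Q^t)$, and both sides of (2.7) are 1-Lipschitz in $f$. ∎

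Next we show that the arithmetic hypothesis and the polynomial term cannot both be omitted. The functional identity used here is due to Aliev [1]; we only transfer it to radial functions.

**Proposition 2.1.** *Let $d\ge3$, let $t_1,\dots,t_7\in\mathbb R$ be algebraically independent, and let $c_i=(t_i,t_i^2,0,\dots,0)$. For $f(x)=x_1^2$, every cycle satisfies $G_p(f)=0$, but $E(f,Q)>0$ whenever $Q$ has an interior point.*

*Proof.* Put $z=(z_0,z_1,z_2)=(|x|^2,-2x_1,-2x_2)$. Then

$$l_i:=z_0+t_iz_1+t_i^2z_2=\rho_i(x)-|c_i|^2.$$

Let $\mathfrak d$ be a derivation of the field $\mathbb R$ with $\mathfrak dt_i=1/t_i$. The number $t_i\,\mathfrak dl_i$ is the value at $t=t_i$ of the cubic

$$z_1+(\mathfrak dz_0+2z_2)t+(\mathfrak dz_1)t^2+(\mathfrak dz_2)t^3.$$

Lagrange interpolation of its square, evaluated at $t=0$, gives $z_1^2=\sum_iw_it_i^2(\mathfrak dl_i)^2$ with constants $w_i$. So $f=z_1^2/4$ is a sum of functions of the $\rho_i$, and every cycle annihilates it.

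The map $x\mapsto z$ is a submersion where $x_3\ne0$, so the image of $Q$ contains an open set. On this set, every uniform limit of sums of continuous functions of the $l_i$ solves $(\partial_{z_1}^2-\partial_{z_0}\partial_{z_2})u=0$ in the sense of distributions. The function $z_1^2/4$ does not. ∎

We do not know whether the polynomial term can be dropped for all centers when $d=2$, or whether the exceptional set in Corollary 2.1 can be nonempty.

Finally, we return to two centers. They can be made rational by a similarity, so (2.6) holds for them with $\Pi=\{0\}$ and no hypothesis on $Q$ or $f$. For the sets considered in [4], a short argument in the spirit of [14] gives the exact formula. It needs only condition 3) of [4, Theorem 2.1], in the form used in the proof there.

**Proposition 2.2.** *Let $k=2$. Suppose that every path in $Q$ with more than $N_0$ points can be closed by appending at most $N_0$ points of $Q$. Then (1.1) holds for all $f\in C(Q)$.*

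*Proof.* We may assume that $E=E(f,Q)>0$. By duality there is a measure $\mu$ annihilating $\mathcal D$, with $\|\mu\|=1$ and $\mu(f)=E$. The probability measures $2\mu^+$ and $2\mu^-$ are mutually singular and have the same images under $\rho_1$ and under $\rho_2$.

Disintegrating alternately over $\rho_1$ and $\rho_2$, we obtain a random path $(x_1,\dots,x_{2n})$ whose odd points have law $2\mu^+$ and whose even points have law $2\mu^-$. Consecutive points are almost surely distinct, by singularity. The expectation of $\sum_j(-1)^{j+1}f(x_j)$ is $2nE$, so some path attains at least this value. For $2n>N_0$, closing it gives a closed path $p$ with

$$|G_p(f)|\ge\frac{2nE-N_0\max_Q|f|}{2n+N_0}.$$

Let $n\to\infty$ and use (2.1). ∎
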